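# Fast-Forward Experiments in Two-Sided Platforms: An Analysis of Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a booking platform must experiment to estimate the steady-state global treatment effect (GTE) of an intervention. The market has $N$ listings and time-homogeneous demand. Holding times are exponential, with known rates that treatment does not affect. Search retrieves each available listing independently with probability $\alpha$, and preferences are heterogeneous and unobserved, subject to a bound on the demand that individual listings attract. We introduce a *fast-forward* design, which shows each arm a small, constantly refreshed pool of listings and multiplies their retrieval probability by a factor $b\in[2,1/\alpha]$. Each arm then reproduces the expected booking rate of the whole market at $b/2$ times real speed, with error $O(b/N)$ uniformly in time. When $\alpha=K/N$ for fixed $K$, an experiment with about $n$ customers, for any $n$ from a constant up to order $N^{3/2}$, estimates the steady-state GTE with error $O(n^{-1/2})$. This holds at any fixed market balance, even if the experiment ends before any booking made during it does. Suitably tuned, the design also makes naive Poisson confidence intervals asymptotically valid. Conversely, any design that raises exposure by at most a factor $b$ needs time of order $(\log N)/b$ to reach polynomially small worst-case error. The fast-forward design attains this order when $b\le N^{1-\eta}$ for some $\eta>0$.

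## 1. Introduction

We ask how long a two-sided platform must run an experiment to learn the long-run effect of an intervention. For booking platforms, Johari, Li, Liskovich, and Weintraub (2022) formalize this effect as the steady-state *global treatment effect* (GTE). It is the difference between the long-run booking rates with everyone treated and with no one treated.

Two obstacles separate an experiment from this quantity. The first is interference. Johari et al. show that customer-side randomization (CR), listing-side randomization (LR), and two-sided randomization (TSR) become unbiased in suitable extremes of market balance, and they find that bias remains in between.

The second obstacle is time. An intervention changes which listings are booked, and therefore the mix of listings that later customers find. This mix may settle only after the inventory has turned over several times. If a booking is a six-month contract, even a perfectly isolated test market can take years to reach steady state.

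In this paper we show that a platform with enough control over search can remove both obstacles. It can make each arm of an experiment behave like the entire market *running faster than real time*.

To see the idea, suppose that the customers of one arm are sent to a small pool of listings, so that each listing is seen and booked much sooner than usual. A booked listing does not come back any sooner, so it must be replaced. The platform cannot pick a similar replacement, because types are unobserved. Nor can it simply draw from the available listings, which overrepresent unattractive types, or from the newly released listings, which overrepresent attractive ones.

In the right proportion, however, these two sources are exactly representative. An occupied listing is released at its holding rate. If the platform also samples each available listing at that rate, then every listing is sampled at its holding rate whatever its state. We feed the pools from this stream and let unbooked listings expire from them quickly. The resulting process has exactly the drift of the whole market, on a faster clock.

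Our contributions are as follows. Throughout, demand is time-homogeneous and holding times are exponential and unaffected by treatment. Demand for individual listings is bounded as in Assumption 1. The design requires the holding rates to be known.

**A family of markets with a common mean field.** Section 3 presents a model that contains the logit model of Johari et al. and allows each listing to be its own type. In Section 4 we embed the market in a family of Markov chains indexed by $b$, in which only about $N/b$ listings are active. All of them follow one differential equation, with an error of $O(b/N)$ in the expected booking rate at all times.

**The fast-forward design.** Section 5 gives a design whose two arms are exact copies of these chains. It requires that retrieval probabilities can be multiplied by $b$. Customers see only available listings, and every booking is honored in full. Section 6 shows that after a burn-in period $T_0$, the difference in booking rates has bias $O(b/N+e^{-cbT_0})$.

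**Variance and inference.** In Section 7 we show that the standard error over a horizon $T$ is $O((NT)^{-1/2})$, as in an ordinary A/B test. When $b$ is large and the bias is negligible, confidence intervals that treat the two booking counts as independent Poisson variables are asymptotically valid. If search retrieves a bounded number of listings on average, the number of customers needed for a given accuracy does not grow with $N$.

**The shortest possible experiment.** In Section 8 we prove a lower bound for all adaptive designs that raise exposure by at most a factor $b$ and observe what is displayed and booked. Polynomially small worst-case error requires $T$ of order $(\log N)/b$, and our design attains this order for $2\le b\le\min\{1/\alpha,N^{1-\eta}\}$. CR, LR, TSR, cluster, and switchback designs all have $b=1$. With any estimator, they need $N^{1-o(1)}$ customers even to be uniformly consistent.

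## 2. Related work

**Interference in marketplaces.** TSR is due to Johari et al. (2022) and, independently, Bajari et al. (2021). Li et al. (2022) and Johari and Murthy (2026) compare the bias and variance of one-sided designs. Chawla and Syrgkanis (2026) propose a TSR estimator and characterize, for small effects in a homogeneous market, when it is less biased than the naive one. Johari et al. (2024) study the validity of naive tests with homogeneous listings. None of these designs shortens the time to reach steady state.

**Split markets.** Separating the arms is an established remedy for interference. Liu et al. (2020) do this with advertising budgets, and Shen et al. (2026) measure the cost of the resulting loss of thickness. At $b=2$ our design is essentially a split market with doubled retrieval, and we claim no novelty for the separation. The new element is the refresh rule, which lets $b$ be large.

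**Temporal interference and long-term effects.** Glynn et al. (2020), Farias et al. (2022), and Hu and Wager (2022) study Markovian systems observed for much longer than their mixing time. Methods for short experiments rely on observed surrogates (Athey et al. 2019) or on an observed Markov state for independent units (Tran et al. 2024). The latter is closest to our goal. In our setting the units compete, and the relevant state is the composition of inventory across unobserved types.

**Techniques.** Our artificial clocks are an instance of uniformization (Jensen 1953). Preference lists as a model of substitution appear in Mahajan and van Ryzin (2001). We bound mean field errors through derivatives of the flow, following Ying (2016) and Gast (2017), here with constants that do not depend on the number of types. The lower bound uses moment matching, as in Lepski et al. (1999) and Tian et al. (2017).

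## 3. A Markov chain model of bookings

**Listings.** There are $N$ listings, each either available or occupied. Once booked, listing $\ell$ is occupied for an independent exponential time of rate $\tau_\ell\in[\underline\tau,\bar\tau]$, where $\underline\tau>0$. The platform knows these rates. The vector $a\in\{0,1\}^N$ indicates which listings are available at time zero, and is arbitrary.

**Customers and retrieval.** Customers arrive in a Poisson process of rate $\lambda N$. For each customer, the platform retrieves each available listing independently with probability $\alpha\in[1/N,1]$.

**Customer choice.** Let $z=0$ denote control and $z=1$ treatment. A customer in condition $z$ has an ordered list $L$ of acceptable listings. It is drawn from an unknown law $P^z$, independently of everything else. She books the first listing on her list that was retrieved, and leaves if there is none.

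**Assumption 1.** *There is a constant $H$ such that, for $z\in\{0,1\}$, $k\in\{1,2,3\}$, and distinct listings $m_1,\dots,m_k$,*
$$\alpha^kP^z(m_1,\dots,m_k\in L)\le (H/N)^k .$$

Two cases are of particular interest.

1. *Short result pages.* If $\alpha=K/N$, the assumption holds with $H=K$ for every law $P^z$.

2. *The model of Johari et al.* A type $\gamma$ customer considers a type $\theta$ listing with probability $\alpha_\gamma(\theta)\le\alpha$. She then makes a logit choice with utilities $v_\gamma(\theta)$ and outside option $\epsilon_\gamma^{(N)}$. To obtain $L$, keep each listing with probability $\alpha_\gamma(\theta)/\alpha$ and give it an exponential clock of rate $v_\gamma(\theta)$. List, in order, those that ring before an outside clock of rate $\epsilon_\gamma^{(N)}$. The outside clock has $k$th moment $k!/(\epsilon_\gamma^{(N)})^k$. Hence the assumption holds with $H=2\max N\alpha_\gamma(\theta)v_\gamma(\theta)/\epsilon_\gamma^{(N)}$, the maximum being over types and conditions. This is bounded under their scaling.

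**Global treatment effect.** Let $Q^z(t)$ be the expected booking rate per listing at time $t$ when all customers are in condition $z$. The chain is finite and can reach the all-available state from every state, so $Q^z=\lim_{t\to\infty}Q^z(t)$ exists and does not depend on $a$. Our estimand is that of the finite market:
$$\mathsf{GTE}=Q^1-Q^0 .$$

**Constants.** The letters $C$ and $c$ denote positive constants that depend only on $\lambda,\underline\tau,\bar\tau$, and $H$, and may change from line to line. We place no restriction on market balance.

## 4. A mean field model and its finite versions

In this section we fix $z$ and suppress it.

### 4.1. The mean field trajectory

Let $\mathcal X=[0,1/\alpha]^N$. For $x\in\mathcal X$, define
$$f_\ell(x)=\lambda N\,\mathbb E\Big[\mathbf 1\{\ell\in L\}\,\alpha x_\ell\prod_{m\text{ before }\ell\text{ in }L}(1-\alpha x_m)\Big],\qquad q(x)=\frac1N\sum_\ell f_\ell(x).$$
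Thus $f_\ell(x)$ is the rate at which $\ell$ is booked when each listing $m$ is retrieved with probability $\alpha x_m$. The mean field model is
$$\dot x_\ell=F_\ell(x):=\tau_\ell(1-x_\ell)-f_\ell(x).\tag{1}$$
We write $\Phi_u(x)$ for its solution at time $u$ started from $x$. Proofs not given in the text are in Appendix A.

**Proposition 1.** *The sets $\mathcal X$ and $[0,1]^N$ are forward invariant under (1). For $x,x'\in\mathcal X$,*
$$\|\Phi_u(x)-\Phi_u(x')\|_1\le e^{-\underline\tau u}\|x-x'\|_1 .$$
*There is a unique steady state $x^*\in\mathcal X$, and it lies in $[0,1]^N$.*

### 4.2. Chains with the same drift

For $1\le b\le1/\alpha$, let
$$r_\ell^+(x)=\tau_\ell(1-x_\ell/b),\qquad r_\ell^-(x)=(1-1/b)\tau_\ell x_\ell .$$
The *$b$-chain* is the Markov chain $X_u$ on $\{0,b\}^N$ with the following transitions for each listing $\ell$.

| Event | Change in $x_\ell$ | Rate |
|---|---|---|
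| Entry | $0\to b$ | $r_\ell^+(x)/b$ |
| Exit | $b\to0$ | $r_\ell^-(x)/b$ |
| Booking | $b\to0$ | $f_\ell(x)/b$ |

Initially the coordinates are independent, and $X_{0,\ell}=b$ with probability $a_\ell/b$.

The $1$-chain is the market of Section 3. For larger $b$, fewer listings are active, and each stands in for $b$ listings. Since $r_\ell^+-r_\ell^-=\tau_\ell(1-x_\ell)$, the drift of the $b$-chain is exactly $F$ for every $b$.

**Theorem 1.** *Under Assumption 1, for all $1\le b\le1/\alpha$ and all $u\ge0$,*
$$|\mathbb E\,q(X_u)-q(\Phi_u(a))|\le Cb/N .$$
*In particular, $|Q-q(x^*)|\le C/N$.*

## 5. Experiments: The fast-forward design and its estimator

### 5.1. Experimental design

Suppose $\alpha\le1/2$ and fix $b\in[2,1/\alpha]$. The platform maintains two disjoint pools of available listings, labeled 0 and 1. Available listings outside the pools are not shown.

**Initialization.** Independently, each available listing joins pool 0 with probability $1/b$, pool 1 with probability $1/b$, and otherwise neither.

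**Refresh.** Listing $\ell$ is *refreshed* whenever a booking of it ends. While it is available, in a pool or not, it is also refreshed at the rings of an artificial Poisson clock of rate $\tau_\ell$. At each refresh, a fair coin places it in pool 0 or pool 1.

**Expiry.** A listing $\ell$ in a pool is removed from it at rate $(b-2)\tau_\ell/2$. It then waits for its next refresh.

**Customers.** A fair coin assigns each customer to an arm $z$. She experiences condition $z$, and each listing in pool $z$ is retrieved for her independently with probability $b\alpha$. A booked listing leaves its pool and is occupied as usual.

**Proposition 2.** *Let $X^z_{u,\ell}=b$ if listing $\ell$ is in pool $z$ at real time $t=2u/b$, and let $X^z_{u,\ell}=0$ otherwise. Then $X^z$ is the $b$-chain for condition $z$. It has the rates of Section 4.2 conditionally on the history of the whole experiment.*

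*Proof.* A listing is refreshed at rate $\tau_\ell$ whether it is occupied or available. If it is outside pool $z$, it therefore enters at rate $\tau_\ell/2$. If it is inside, it moves to the other pool at rate $\tau_\ell/2$ and expires at rate $(b-2)\tau_\ell/2$, for a total of $(b-1)\tau_\ell/2$. Customers of arm $z$ arrive at rate $\lambda N/2$ and retrieve $m$ with probability $\alpha X^z_m$, so they book $\ell$ at rate $f^z_\ell(X^z)/2$. Multiplying these rates by $2/b$ gives the table in Section 4.2. The initial laws agree. ∎

### 5.2. Estimator

Fix a horizon $T$ and a burn-in time $T_0<T$, and let $\Delta=T-T_0$. Let $B^z$ be the number of bookings in arm $z$ during $(T_0,T]$. We define
$$\widehat Q^z=\frac{2B^z}{N\Delta},\qquad \widehat{\mathsf{GTE}}=\widehat Q^1-\widehat Q^0,\qquad \widehat{\mathsf{se}}=\frac{2\sqrt{B^0+B^1}}{N\Delta}.$$
The last quantity is the standard error one would report if the two counts were independent Poisson variables. No choice model is fitted.

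## 6. Analysis of bias

Let $R^z(t)$ be the expected booking rate of arm $z$ at time $t$, multiplied by $2/N$.

**Theorem 2.** *Under Assumption 1, for $2\le b\le1/\alpha$, both arms $z$, and all $t\ge0$,*
$$|R^z(t)-Q^z(bt/2)|\le Cb/N .\tag{2}$$
*Moreover,*
$$|\mathbb E\,\widehat{\mathsf{GTE}}-\mathsf{GTE}|\le C\big(b/N+e^{-\underline\tau bT_0/2}\big).\tag{3}$$

By (2), the treatment arm previews the whole path of a launch, including its transient. For example, take $N=10^6$, $\alpha=50/N$, and $b=2000$. Each pool then holds at most 500 listings on average, and one day of the experiment corresponds to 1000 days after launch.

The same bound shows that hiding most of the inventory costs few bookings. The platform's expected booking rate per listing at time $t$ is within $Cb/N$ of the average of $Q^0(bt/2)$ and $Q^1(bt/2)$.

In practice the holding rates are estimated from past bookings. Errors in these estimates enter the bias only through their average.

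**Proposition 3.** *Suppose the design is run with rates $\hat\tau_\ell\in[\underline\tau,\bar\tau]$ in place of $\tau_\ell$. Then (2) and (3) hold with $CN^{-1}\sum_\ell|\hat\tau_\ell-\tau_\ell|$ added to their right-hand sides.*

## 7. Variance and inference

The pools are small and their composition is random, so one might expect the design to pay for its speed in variance. The next result shows that the order of the variance is unchanged.

**Theorem 3.** *Suppose Assumption 1 holds, $2\le b\le1/\alpha$, and $2/b\le T_0\le T/2$.*

*(i) The root mean squared error (RMSE) satisfies*
$$\big(\mathbb E(\widehat{\mathsf{GTE}}-\mathsf{GTE})^2\big)^{1/2}\le C\Big(\frac1{\sqrt{NT}}+\frac bN+e^{-\underline\tau bT_0/2}\Big).$$

*(ii) Consider a sequence of such experiments with $\lambda,\underline\tau,\bar\tau,H$ fixed and $\liminf(Q^0+Q^1)>0$. Suppose*
$$NT\to\infty,\qquad b\to\infty,\qquad b\sqrt{T/N}\to0,\qquad \sqrt{NT}\,e^{-\underline\tau bT_0/2}\to0 .$$
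*Then for every $\zeta>0$, with $Z$ standard normal,*
$$\liminf\ \mathbb P\big(|\widehat{\mathsf{GTE}}-\mathsf{GTE}|\le\zeta\,\widehat{\mathsf{se}}\big)\ge\mathbb P(|Z|\le\zeta).$$

Two effects compete in part (ii). Random entries and exits add noise to the booking count. Limited inventory removes noise, since an extra booking now displaces some bookings later. The proof shows that, listing by listing, the second effect is at least as large as the first.

**Corollary 1.** *Let $\alpha=K/N$ with $K\ge1$, and let $P^0,P^1$ be arbitrary. Put $n=NT$, so that $\lambda n$ customers arrive on average. Suppose*
$$\max\{64,K^{3/2}\}\le n\le(N/2)^{3/2},$$
*and choose $b=Nn^{-2/3}$ and $T_0=Tn^{-1/6}$. Then the RMSE is at most $C/\sqrt n$, where $C$ depends only on $\lambda,\underline\tau,\bar\tau,K$. The conclusion of Theorem 3(ii) holds if these four parameters are fixed, $n\to\infty$, $n=o(N^{3/2})$, and $\liminf(Q^0+Q^1)>0$.*

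*Proof.* The range of $n$ gives $2\le b\le N/K$ and $2/b\le T_0\le T/2$. Apply Theorem 3 with $H=K$, using $b/N=n^{-2/3}$, $bT_0=n^{1/6}$, and $b\sqrt{T/N}=n^{-1/6}$. ∎

The expected number of bookings that both begin and end during the experiment is at most $\lambda\bar\tau n^2/N$. So if $n\to\infty$ and $n=o(\sqrt N)$, the steady-state GTE is estimated at rate $n^{-1/2}$ although, with high probability, every booking made during the experiment is still in progress when it ends.

## 8. Comparison with other designs

We now show that concentrating exposure is necessary for a short experiment.

### 8.1. Designs with limited exposure

Consider any design that chooses, for each arriving customer, a set of available listings to retrieve and a treatment condition for each of them. Its choices may be randomized and may depend on all past data. The data consist of arrivals, the platform's own choices, bookings, and releases. They may also include any amount of history under control. The platform does not observe which retrieved listings a customer privately considers.

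We call a design *$b$-limited* if, given the past, it retrieves each listing for the next customer with probability at most $b\alpha$. CR, LR, TSR, cluster, and switchback designs are $1$-limited, as are designs that hide listings. The fast-forward design is $b$-limited, and every design is $(1/\alpha)$-limited.

The lower bound uses logit markets, in which choice is well defined even when a customer sees both conditions.

### 8.2. Results

**Theorem 4.** *Fix $\lambda,\tau>0$. There are constants $c,C>0$ with the following property. Let $\alpha\in[1/N,1]$, $b\ge1$, and $T>0$, and let $d$ be an integer such that*
$$1\le d\le c\log N,\qquad N\frac{(\lambda bT)^d}{d!}\le\frac1{10}.$$
*For every $b$-limited design of horizon $T$ and every estimator $\widehat G$, there is a logit market in which*
$$|\mathsf{GTE}|\ge e^{-Cd}\qquad\text{and}\qquad \mathbb P(\widehat G\cdot\mathsf{GTE}\le0)\ge2/5 .$$
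*This market has one customer type, at most $d+1$ listing types, and $\tau_\ell=\tau$ for all $\ell$. It satisfies Assumption 1 with $H=2$.*

The reason is that the long-run occupancy of a listing is a nonlinear function of its appeal. If no listing has $d$ chances to be booked, the data reveal only $d-1$ moments of the distribution of appeal under treatment. These moments do not determine the GTE.

**Corollary 2.** *Fix $\lambda,\underline\tau,\bar\tau$, $H\ge2$, and $\eta\in(0,1)$. Take worst cases over markets satisfying Assumption 1, and let $N\to\infty$.*

*(i) If $bT\le N^{-\eta}$, the worst-case RMSE of every $b$-limited design and estimator is bounded away from zero.*

*(ii) If $2\le b\le\min\{1/\alpha,N^{1-\eta}\}$, the shortest horizon at which a $b$-limited design can have worst-case RMSE at most $N^{-\eta/2}$ is*
$$\Theta\Big(\frac{\log N}{b}\Big),$$
*with constants that may depend on $\eta$. The fast-forward design attains this order. The lower bound holds for every $b\ge1$.*

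Taking $b=1/\alpha$ covers all designs of Section 8.1. Thus, for $N^{\eta-1}\le\alpha\le1/2$, the shortest experiment with this accuracy has length $\Theta(\alpha\log N)$. When $\alpha$ is constant, as in the main scaling of Johari et al., our design gains only a constant factor in speed, and no design can gain more in order. When $\alpha=K/N$, Corollary 1 reaches any fixed accuracy with a number of customers that is independent of $N$. By part (i), standard designs cannot do so with $N^{1-\eta}$ customers.

## 9. Conclusion

In the model studied here, the time needed to learn a steady-state effect is governed by how far the platform can concentrate exposure. With short result pages, a difference in booking counts estimates the GTE at the usual statistical rate in a vanishing fraction of a holding time.

The results have several limits. The design accelerates inventory dynamics only, so it does not anticipate seasonality, learning by customers, or entry and pricing by hosts. It needs room to raise retrieval probabilities, which is absent if search shows some listing to a customer with certainty. Finally, the exact identity in Proposition 2 uses exponential holding times that depend only on the listing. Whether a market can be accelerated when holding times are general, or depend on the customer, remains open.

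## Appendix A. Proofs

We write $\partial_m$ for $\partial/\partial x_m$, and $\|Y\|_{L^2}=(\mathbb EY^2)^{1/2}$. Since $\alpha\ge1/N$, every $b$-chain has $b\le N$.

### A.1. The mean field flow

**Lemma 1.** *The following hold on $\mathcal X$.*

*(a) For $\ell\ne m$, $\partial_mf_\ell\le0$. Also $s_m:=\sum_\ell\partial_mf_\ell\ge0$ and $f_m=x_m\partial_mf_m$.*

*(b) For $k\in\{1,2,3\}$ and any $m_1,\dots,m_k$,*
$$\sum_\ell|\partial_{m_1}\cdots\partial_{m_k}f_\ell|\le\lambda(2H)^kN^{1-k}.$$

*Proof.* Part (a) follows from the definition of $f_\ell$ and the identity $\sum_\ell f_\ell=\lambda N\,\mathbb E[1-\prod_{m\in L}(1-\alpha x_m)]$.

For (b), fix $L$. The vector of booking probabilities is affine in each $\alpha x_m$, depends only on coordinates in $L$, and has $\ell_1$ norm at most one on $\mathcal X$. Its mixed derivative therefore vanishes unless the $m_i$ are distinct members of $L$. In that case it is $\alpha^k$ times an alternating sum of $2^k$ such vectors. Take expectations and apply Assumption 1. ∎

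*Proof of Proposition 1.* The field $F$ is polynomial. On $\mathcal X$ we have $F_\ell>0$ when $x_\ell=0$, and $F_\ell\le0$ when $x_\ell\ge1$. Hence both cubes are forward invariant, and the flow exists for all time and is smooth in its initial condition.

By Lemma 1(a), the Jacobian $DF$ has nonnegative off-diagonal entries, and its $m$th column sums to $-\tau_m-s_m$. The linear equation $\dot y=DF(\Phi_u(x))y$ thus preserves nonnegativity, and
$$\frac d{du}\sum_my_m=-\sum_m(\tau_m+s_m)y_m .\tag{4}$$
Its propagator from time $v$ to time $u$ is therefore a nonnegative matrix with $\ell_1$ operator norm at most $e^{-\underline\tau(u-v)}$. Since $\mathcal X$ is convex, the contraction bound follows. The commuting contractions $\Phi_u$, $u>0$, have a unique common fixed point, which lies in the closed invariant set $[0,1]^N$. ∎

**Lemma 2.** *For $k\in\{1,2,3\}$ and $x\in\mathcal X$,*
$$\|\partial_{m_1}\cdots\partial_{m_k}\Phi_u(x)\|_1\le CN^{1-k}e^{-\underline\tau u}.$$

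*Proof.* Write $y_i$, $y_{ij}$, and $y_{123}$ for the derivatives of $\Phi_u$ in the corresponding coordinates. The case $k=1$ was just proved. The higher derivatives start at zero and solve the same linear equation with a forcing term. For $y_{12}$ this term is $-D^2f[y_1,y_2]$. For $y_{123}$ it is
$$-D^3f[y_1,y_2,y_3]-D^2f[y_{12},y_3]-D^2f[y_{13},y_2]-D^2f[y_{23},y_1].$$
By Lemma 1(b) and induction, the forcing at time $v$ has $\ell_1$ norm at most $CN^{1-k}e^{-2\underline\tau v}$. Integrating against the propagator bound $e^{-\underline\tau(u-v)}$ gives the result. ∎

### A.2. Proof of Theorem 1

Let $\omega(x)=1+\|x\|_1/N$. Call a twice continuously differentiable function $g$ *regular* if, on $\mathcal X$ and for all $m,m'$,
$$|\partial_mg|\le C\omega/N,\qquad|\partial_m\partial_{m'}g|\le C\omega/N^2 .$$
By Lemma 1(b), $q$ is regular. The first claim of Theorem 1 is thus a case of the next lemma. The second follows by taking $b=1$ and $u\to\infty$.

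**Lemma 3.** *Let $g$ be regular and put $g_u=g\circ\Phi_u$. For all $u\ge0$,*
$$|\mathbb Eg(X_u)-g_u(a)|\le\frac{Cb}N,\qquad\|g(X_u)-g_u(a)\|_{L^2}\le C\sqrt{\frac bN},$$
*and $|g_u(a)-g(x^*)|\le Ce^{-\underline\tau u}$.*

*Proof.* We proceed in four steps.

*Step 1: Each moment of $\omega(X_u)$ is bounded uniformly in $u$, $b$, and $N$.* Entries and exits can be generated by independent clocks of rates $\tau_\ell$. At each ring, $X_\ell$ is reset to $b$ with probability $1/b$ and to $0$ otherwise. Bookings only lower coordinates. So $X_u$ lies below the process without bookings, whose coordinates are independent and equal $b$ with probability at most $1/b$. As $b\le N$,
$$\mathbb E\,e^{\|X_u\|_1/N}\le\big(1+(e^{b/N}-1)/b\big)^N\le e^{e-1}.$$

*Step 2: Derivatives of $g_u$.* Equation (1) gives $\Phi_u(x)_\ell\le1+x_\ell$, so $\omega(\Phi_u(x))\le2\omega(x)$. By the chain rule and Lemma 2,
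$$|\partial_mg_u|\le C\omega e^{-\underline\tau u}/N,\qquad|\partial_m\partial_{m'}g_u|\le C\omega e^{-\underline\tau u}/N^2.\tag{5}$$
Integrating the first bound along the segment from $x^*$ to $a$ proves the last claim of the lemma.

*Step 3: The dynamics.* Let $\mathcal A$ be the generator of the $b$-chain. The total jump rate at $x$ is at most $CN\omega(x)/b$. Each jump changes one coordinate by $b$, and $\omega\le2\omega(x)$ along the jump. Since the drift is exactly $F$, Taylor's theorem and (5) give
$$|(\mathcal A-F\cdot\nabla)g_v|\le C(b/N)\,\omega^2e^{-\underline\tau v}.\tag{6}$$
We have $\partial g_v/\partial v=F\cdot\nabla g_v$. Dynkin's formula applied to $v\mapsto g_{u-v}(X_v)$ yields
$$g(X_u)-g_u(X_0)=\int_0^u(\mathcal A-F\cdot\nabla)g_{u-v}(X_v)\,dv+Y,\tag{7}$$
where $Y$ is the terminal value of a mean-zero martingale. By (6) and Step 1, the integral has $L^2$ norm at most $Cb/N$. By (5), the predictable quadratic variation of the martingale grows at rate at most $C(b/N)\,\omega(X_v)^3e^{-2\underline\tau(u-v)}$. Hence $\mathbb EY^2\le Cb/N$.

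*Step 4: The initial condition.* Replace the coordinates of $a$ by those of $X_0$ one at a time, expanding $g_u$ to first order at each replacement. All points involved have $\omega\le2\omega(X_0)$. The first-order terms are martingale differences. Since $\operatorname{Var}X_{0,\ell}\le b$, their total variance is at most $Cb/N$. The remainders sum in absolute value to at most
$$\frac{C\omega(X_0)}{N^2}\sum_\ell(X_{0,\ell}-a_\ell)^2\le\frac{Cb}N\,\omega(X_0)^2 .$$

By Steps 3 and 4, $g(X_u)-g_u(a)$ is a mean-zero variable of variance at most $Cb/N$, plus a term of $L^2$ norm at most $Cb/N$. This proves the first two claims. ∎

### A.3. Proofs of Theorem 2 and Proposition 3

*Proof of Theorem 2.* Fix an arm $z$. By Proposition 2, $R^z(t)=\mathbb Eq(X_{bt/2})$ for the $b$-chain. Likewise $Q^z(u)=\mathbb Eq(X_u)$ for the $1$-chain. By Theorem 1, both $R^z(t)$ and $Q^z(bt/2)$ are within $Cb/N$ of $q(\Phi_{bt/2}(a))$. This gives (2).

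By Lemma 3 and Theorem 1, $q(\Phi_{bt/2}(a))$ is within $C(e^{-\underline\tau bt/2}+1/N)$ of $Q^z$. Since $\mathbb E\widehat Q^z$ is the average of $R^z$ over $(T_0,T]$, we obtain (3). ∎

*Proof of Proposition 3.* In the entry rate, $\tau_\ell$ is now replaced by $\hat\tau_\ell$ whenever $\ell$ is available. In the exit rate it is always replaced. Given the full history, the drift of $X_\ell$ therefore differs from $F_\ell(X)$ by at most $|\hat\tau_\ell-\tau_\ell|(1+X_\ell)$.

An inactive coordinate enters at rate at most $\bar\tau/b$, and an active one exits at rate at least $\underline\tau/2$. So $X$ can be coupled to lie below independent two-state chains with these rates, each of which is active with probability at most $2\bar\tau/(b\underline\tau)$. Hence $\mathbb EX_{u,\ell}\le C$, and the moment bounds of Step 1 above still hold.

By Lemmas 1 and 2, $|\partial_\ell q_v|\le Ce^{-\underline\tau v}/N$. Formula (7) for $g=q$ thus acquires one more drift term, whose expected absolute value is at most $CN^{-1}\sum_\ell|\hat\tau_\ell-\tau_\ell|$. The Taylor remainder and the initial condition are bounded as before, and the proof of Theorem 2 then applies. ∎

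### A.4. Proof of Theorem 3

In Steps 1–4 we fix an arm and suppress $z$. Put $q^*=q(x^*)$, $U_0=bT_0/2$, and $U=b\Delta/2$. Then $U\ge U_0\ge1$ and $\widehat Q=bB/(NU)$.

*Step 1: The marginal value of a listing.* Define
$$h(x)=\int_0^\infty\big(q(\Phi_u(x))-q^*\big)\,du,\qquad\pi_m(x)=N\partial_mh(x).$$
By Lemmas 1 and 2 and the chain rule, every derivative of $q\circ\Phi_u$ of order $k\in\{1,2,3\}$ is bounded by $CN^{-k}e^{-\underline\tau u}$. We may therefore differentiate under the integral, and the derivatives of $h$ of order $k$ are bounded by $CN^{-k}$. Also,
$$h(x^*)=0,\qquad F\cdot\nabla h=q^*-q.\tag{8}$$
With $y(u)=\partial_m\Phi_u(x)\ge0$, we have $\pi_m=\int_0^\infty\sum_\ell s_\ell y_\ell\,du$. Integrating (4) shows that $0\le\pi_m\le1$.

*Step 2: A martingale approximation.* To each transition of the chain from $x$ to $x'$, attach the mark
$$J=\mathbf 1\{\text{the transition is a booking}\}+\frac Nb\big(h(x')-h(x)\big).$$
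The marks are bounded by $C$. Let $M$ be their compensated sum over $(U_0,U_0+U]$. Bookings occur at total rate $Nq/b$. Dynkin's formula and (8) therefore give
$$\widehat Q-q^*=\frac{2M}{N\Delta}+\mathcal R,\tag{9}$$
where
$$\mathcal R=\frac{h(X_{U_0})-h(X_{U_0+U})}U+\frac1U\int_{U_0}^{U_0+U}(\mathcal A-F\cdot\nabla)h(X_u)\,du .$$
As in (6), the integrand is at most $C(b/N)\,\omega$ in absolute value. Applying Lemma 3 to the regular function $h$, and using $b/(NU)=2/(N\Delta)$, we obtain
$$\|\mathcal R\|_{L^2}\le C\Big(\frac bN+\frac1{\sqrt{UN\Delta}}+e^{-\underline\tau U_0}\Big).\tag{10}$$

*Step 3: The quadratic variation.* Up to an error $O(b/N)$, the mark is $\pi_\ell$ at an entry of $\ell$, $-\pi_\ell$ at an exit, and $1-\pi_\ell$ at a booking. Define
$$V(x)=\frac1N\sum_\ell\Big[f_\ell(1-\pi_\ell)^2+(r_\ell^++r_\ell^-)\pi_\ell^2\Big].$$
The predictable quadratic variation of $M$ then satisfies
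$$\frac{2\langle M\rangle}{N\Delta}=\frac1U\int_{U_0}^{U_0+U}\Big[V(X_u)+O\big(\omega(X_u)\,b/N\big)\Big]du.\tag{11}$$
Since $V\le C\omega$, we have $\mathbb EM^2\le CN\Delta$. Together with (9), (10), $\Delta\ge T/2$, and $|Q-q^*|\le C/N$, this proves part (i).

The function $V$ is also regular. Indeed, the first and second derivatives of $\pi_\ell$ are $O(1/N)$ and $O(1/N^2)$. The derivatives of $f$ are controlled by Lemma 1(b). Each $r_\ell^\pm$ is an affine function of $x_\ell$ alone, with bounded coefficients. The product rule gives the required bounds.

*Step 4: $V(x^*)\le q^*$.* Differentiating (8) in $x_m$ at $x^*$, where $F=0$, gives
$$\tau_m\pi_m=\sum_\ell(1-\pi_\ell)\,\partial_mf_\ell\le(1-\pi_m)\,\partial_mf_m .$$
The inequality uses Lemma 1(a) and $\pi_\ell\le1$. Multiplying by $x_m^*$ yields
$$\tau_mx_m^*\pi_m\le(1-\pi_m)f_m .$$
At $x^*$ we have $f_m=\tau_m(1-x_m^*)$, so
$$r_m^++r_m^-\le\tau_m(1+x_m^*)=f_m+2\tau_mx_m^* .$$
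The $m$th summand in $V(x^*)$ is therefore at most
$$f_m\big[(1-\pi_m)^2+\pi_m^2+2\pi_m(1-\pi_m)\big]=f_m .$$
Averaging over $m$ proves the claim.

*Step 5: The limit law.* Assume the conditions of part (ii). They imply that $b/N\to0$ and $U\ge U_0\to\infty$. By (9), (10), and Theorem 1,
$$\sqrt{N\Delta/2}\,\big(\widehat{\mathsf{GTE}}-\mathsf{GTE}\big)=\frac{M^1-M^0}{\sqrt{N\Delta/2}}+o_P(1).$$
By Proposition 2, both compensated sums are martingales in the filtration of the whole experiment. Let $V_*^z$ denote the value of $V(x^*)$ for arm $z$. By (11) and Lemma 3, $2\langle M^z\rangle/(N\Delta)-V_*^z\to0$ in $L^1$.

The two chains jump together only when a refresh moves a listing from one pool to the other. Each pool has expected size at most $N/b$. Hence
$$\mathbb E|\langle M^0,M^1\rangle|\le CN\Delta/b=o(N\Delta).$$
The same estimates apply to any fixed initial fraction of the window $(T_0,T]$.

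We now use the martingale central limit theorem (Ethier and Kurtz 1986, Theorem 7.1.4) in the following form. Consider square-integrable martingales on $[0,1]$ that start at zero, with jumps bounded by constants tending to zero. If their predictable quadratic variations are continuous and converge in probability to $\sigma^2t$ at each time $t$, their terminal values converge in law to $\mathcal N(0,\sigma^2)$.

Given any subsequence, pass to a further one along which $V_*^0+V_*^1\to\sigma^2$ and $Q^0+Q^1\to\bar\sigma^2>0$. By Step 4 and Theorem 1, $\sigma\le\bar\sigma$. The normalized error converges in law to $\mathcal N(0,\sigma^2)$. By the bounds that proved part (i),
$$(N\Delta/2)\,\widehat{\mathsf{se}}^{\,2}=\widehat Q^0+\widehat Q^1\to\bar\sigma^2$$
in probability. The coverage probability along this subsequence thus tends to $\mathbb P(\sigma|Z|\le\zeta\bar\sigma)\ge\mathbb P(|Z|\le\zeta)$. This proves part (ii). ∎

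### A.5. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* We construct two priors whose data are almost the same but whose treatment effects have opposite signs.

*Step 1: The markets.* Let $\epsilon=\alpha N\ge1$. A customer considers a retrieved listing $\ell$ with probability $\theta_\ell\in[1/2,1]$ if it is shown in treatment. She considers it with a common probability $\theta_0\in[1/2,1]$ if it is shown in control. She then makes a logit choice, with utility 1 for each considered listing and $\epsilon$ for the outside option. By the second example in Section 3, Assumption 1 holds with $H=2$.

*Step 2: The steady state.* For $y\in[0,1]$, let $S$ be Poisson with mean $\epsilon y$, and define
$$\psi(y)=\int_0^1\epsilon(1-t)^\epsilon e^{-t\epsilon y}\,dt=\mathbb E\frac\epsilon{\epsilon+1+S},\qquad D(y)=\lambda y\psi(y)=\lambda\,\mathbb E\frac S{\epsilon+S}.$$
The integral form gives $-1\le\psi'\le0$. Jensen's inequality and $\epsilon\ge1$ give $1/3\le\psi\le1$ and
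$$D'(y)=\lambda\,\mathbb E\frac{\epsilon^2}{(\epsilon+S)(\epsilon+S+1)}\in[\lambda/6,\lambda].$$

For a probability law $\mu$ on $[1/2,1]$, put
$$G_\mu(p)=\int\frac{\tau p\theta}{\tau+p\theta}\,\mu(d\theta),\qquad\Psi_\mu(y)=D(y)-G_\mu(\lambda\psi(y)).$$
Since $0\le G_\mu'\le1$, we have $\Psi_\mu'\in[\lambda/6,2\lambda]$. Also $\Psi_\mu(0)<0\le\Psi_\mu(1)$. So $\Psi_\mu$ has a unique root $y_\mu$. Write $Q_\mu=D(y_\mu)$.

Under global treatment, for $x\in[0,1]^N$ and $y=N^{-1}\sum_m\theta_mx_m$,
$$f_\ell(x)=\lambda\theta_\ell x_\ell\int_0^1\epsilon(1-t)^\epsilon\prod_{m\ne\ell}(1-t\alpha\theta_mx_m)\,dt .$$
The product differs from $e^{-t\epsilon y}$ by at most $t\alpha+t^2N\alpha^2/2$. Using $(1-t)^\epsilon\le e^{-t\epsilon}$, we find that the integral is within $2/N$ of $\psi(y)$.

Now take $x=x^*$, and let $\hat\mu$ be the empirical law of the $\theta_\ell$. Summing the formula for $f_\ell$ gives $q^*=D(y)+O(1/N)$. Solving $\tau(1-x_\ell^*)=f_\ell(x^*)$ for $x_\ell^*$ gives $q^*=G_{\hat\mu}(\lambda\psi(y))+O(1/N)$. Thus $\Psi_{\hat\mu}(y)=O(1/N)$, and so
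$$|y-y_\mu|\le C\big(|\Psi_{\hat\mu}(y_\mu)|+1/N\big).$$
If the $\theta_\ell$ are drawn independently from $\mu$, then $\Psi_{\hat\mu}(y_\mu)$ is an average of $N$ bounded, independent, mean-zero variables. With Theorem 1, this gives
$$\mathbb E|Q^1-Q_\mu|\le C/\sqrt N.\tag{12}$$
The same argument for the point mass at $\theta_0$ gives $|Q^0-Q_{\delta_{\theta_0}}|\le C/N$.

*Step 3: Two priors.* Let $\vartheta_k=1/2+k/(2d)$ for $0\le k\le d$. Let $\mu_+$ put mass $2^{1-d}\binom dk$ on $\vartheta_k$ for odd $k$, and let $\mu_-$ do the same for even $k$. A difference of order $d$ annihilates polynomials of lower degree, so these laws have the same first $d-1$ moments. We use the identity
$$\sum_{k=0}^d\binom dk\frac{(-1)^k}{A+k\delta}=\frac{d!\,\delta^d}{\prod_{k=0}^d(A+k\delta)}\qquad(A,\delta>0).$$
Together with $d!\ge(d/e)^d$, it shows that for $p\in[\lambda/3,\lambda]$,
$$G_{\mu_+}(p)-G_{\mu_-}(p)=\frac{\tau^2}p\cdot\frac{2^{1-d}\,d!\,(2d)^{-d}}{\prod_{k=0}^d(\tau/p+\vartheta_k)}\ge e^{-Cd}.$$
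The bounds on $\Psi_\mu'$ and $D'$ now give $\chi:=Q_{\mu_+}-Q_{\mu_-}\ge e^{-Cd}$, with a larger $C$.

Both $Q_{\mu_\pm}$ lie between $Q_{\delta_{1/2}}$ and $Q_{\delta_1}$. By continuity, we can choose $\theta_0$ so that $Q_{\delta_{\theta_0}}$ is their midpoint. If $c$ is small enough, then $1\le d\le c\log N$, (12), and Markov's inequality imply
$$\mathbb P_\pm(\pm\mathsf{GTE}\ge\chi/4)\ge19/20.\tag{13}$$
Here $\mathbb P_\pm$ denotes probability when the $\theta_\ell$ are drawn independently from $\mu_\pm$.

*Step 4: A coupling of the data.* Generate each customer's choice as follows. Give every listing an exponential clock of rate 1, and the outside option a clock of rate $\epsilon$. A retrieved listing is *flagged* if its clock rings before that of the outside option. Toss a consideration coin for each flagged listing. The customer books the earliest flagged listing whose coin succeeds. This produces the choice rule of Step 1.

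The parameter $\theta_\ell$ affects the data only through the successive coins used when $\ell$ is flagged in treatment. The probability of any pattern of the first $d-1$ coins is the expectation of a polynomial in $\theta_\ell$ of degree $d-1$. It is therefore the same under both priors.

We can thus couple the two experiments so that they share the first $d-1$ treatment coins of every listing. They also share the history under control and all arrivals, clocks, control coins, holding times, and randomization by the platform. Their data coincide unless some listing is flagged at least $d$ times.

In a $b$-limited design, the flags of one listing have intensity at most $\lambda N\cdot b\alpha/(1+\epsilon)\le\lambda b$. Their number is dominated by a Poisson variable of mean $\lambda bT$. By a union bound, the data differ with probability at most $N(\lambda bT)^d/d!\le1/10$.

*Step 5: Conclusion.* By Step 4,
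$$\mathbb P_+(\widehat G\le0)+\mathbb P_-(\widehat G\ge0)\ge9/10 .$$
One of the two terms is at least $9/20$. By (13), under the corresponding prior, the event that $|\mathsf{GTE}|\ge\chi/4$ and $\widehat G\cdot\mathsf{GTE}\le0$ has probability at least $2/5$. Some realization of $(\theta_\ell)$ then has the properties claimed. ∎

*Proof of Corollary 2.* In the market supplied by Theorem 4, the RMSE is at least $\sqrt{2/5}\,e^{-Cd}$. For part (i), take $d=\lceil2/\eta\rceil$, so that $N(\lambda bT)^d\to0$.

For the lower bound in part (ii), choose $0<\kappa\le c$ with $C\kappa<\eta/2$, where $c$ and $C$ are the constants of Theorem 4. Take $d=\lfloor\kappa\log N\rfloor$. There is $c'>0$ such that, for large $N$, $bT\le c'\log N$ implies $e\lambda bT/d\le e^{-4/\kappa}$. In that case
$$N\frac{(\lambda bT)^d}{d!}\le N\Big(\frac{e\lambda bT}d\Big)^d\le\frac1N .$$
Theorem 4 then gives a worst-case RMSE of at least $\sqrt{2/5}\,N^{-C\kappa}$, which exceeds $N^{-\eta/2}$ for large $N$.

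For the upper bound, run the fast-forward design with $T=4\log N/(\underline\tau b)$ and $T_0=T/2$. By Theorem 3(i), its RMSE is at most
$$C\Big(\sqrt{\frac b{N\log N}}+\frac bN\Big)=o(N^{-\eta/2}).\qquad∎$$
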